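\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath,fullpage}
\def\rr{\mathbb R}
\def\nn{\mathbb N}
\def\rd{\rr^d}
\def\xin{X^{\mathrm{in}}}
\def\rea{\mathcal R}
\def\att{\mathcal A}
\def\pre{\mathcal P}
\def\nuopt{\nu_{\rm opt}}
\def\eps{\varepsilon}
\def\Lin{L_{\rm in}}
\def\Lout{L_{\rm out}}
\def\norm#1{\|#1\|}
\def\ges{\geq_\Sigma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact Sums-of-Squares Invariants for Maximization over the Reachable Values Set of a Discrete-time System:\\ The transient nondegenerate case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of a polynomial over all the values that a discrete-time piecewise polynomial system can reach, with no bound on time. Sums-of-squares invariants give a hierarchy of semidefinite upper bounds for this problem. We prove that the hierarchy is exact at a finite level when the constraints are Archimedean, the optimal value exceeds every value taken on the attractor, and it is reached by a single run which satisfies a second-order sufficient condition. This holds with arbitrary switches and bounded inputs if the invariance inequality carries a rate $\lambda<1$. It holds for the original hierarchy of Adj\'e, Garoche and Magron ($\lambda=1$) if the system has no input and its attractor is a linearly stable equilibrium lying in a single cell.

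For a convergent polynomial map with invertible Jacobian, an inactive state constraint and a full-dimensional initial set satisfying a constraint qualification, we obtain a dichotomy. For almost every linear part of the objective, the original hierarchy is exact if and only if some reachable value is strictly better than the equilibrium. For invertible stable affine systems started in a full-dimensional polytope, no state constraint is needed, and we characterize exactness for every strictly convex or strictly concave quadratic objective.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
There are two standard ways to bound a quantity along all the executions of a loop. The first unrolls the loop up to a rank after which nothing better can happen. Adj\'e~\cite{adje} does this for stable diagonalizable affine systems and quadratic objectives. He obtains the exact maximum provided that some reachable value beats the equilibrium. Unrolling is less attractive for the piecewise polynomial systems that he proposes as a next step, since $k$ steps produce exponentially many branches, each of exponential degree.

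The second way looks for an inductive invariant: one polynomial inequality, independent of time and preserved by one step of the loop. Sums of squares turn this search into semidefinite programming~\cite{agm}. The method applies directly to piecewise polynomial systems, but, as~\cite{adje} points out, nothing guarantees that its bound is the true maximum.

We give such a guarantee. For convergent maps and generic objectives, under the regularity assumptions stated below, the condition for exactness turns out to be the positivity condition of~\cite{adje}.

\subsection{Context}
Let $\Sigma$ be the cone of sums of squares of polynomials. For a finite family $H$ of polynomials, we write
\[
S(H)=\{y\mid h(y)\geq0\ \text{for all } h\in H\},\qquad M(H)=\Sigma+\sum_{h\in H}h\,\Sigma .
\]
The set $M(H)$ is \emph{Archimedean} if it contains $c-\norm y^2$ for some real $c$. This holds when $H$ is affine and $S(H)$ is a polytope~\cite{marshallbook}. For any compact $S(H)$, it can be enforced by adding a redundant constraint.

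A system is given by a non-empty initial set $\xin=S(H_0)\subset\rd$ and finitely many modes $i\geq1$. Each mode has a cell $C_i=S(H_i)\subset\rd\times\rr^m$ and a polynomial map $T_i:\rd\times\rr^m\to\rd$. A \emph{run} is a finite sequence of states, modes and inputs such that
\begin{equation}\label{system}
x_{k+1}=T_{i_k}(x_k,u_k),\qquad (x_k,u_k)\in C_{i_k}.
\end{equation}
The cells may overlap, and $m=0$ means that there is no input. Let $\rea_k$ be the set of end points of the runs of length $k$ starting in $\xin$, and let $\rea=\bigcup_{k\in\nn}\rea_k$. Given a polynomial $f$, the problem is to compute
\begin{equation}\label{optpb}
\nuopt=\sup_{x\in\rea}f(x).
\end{equation}
Fix a rate $\lambda\in(0,1]$ and consider the following problem, whose unknowns are a real $w$ and a polynomial $p$:
\begin{equation}\label{sos}
\inf\ w\quad\text{s.t.}\quad -p\in M(H_0),\qquad \lambda p-p\circ T_i\in M(H_i)\ \text{ for all } i,\qquad w+p-f\in\Sigma .
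\end{equation}
A feasible $p$ is non-positive on $\rea$, so $w\geq\nuopt$. Bounding by $2r$ the degree of every term in the three kinds of decompositions gives a semidefinite program. We call it the level $r$ and denote its value by $w_r$. We say that \eqref{sos} is \emph{exact} if $w_r=\nuopt$ for some finite $r$.

For $\lambda=1$ and $m=0$, this is the hierarchy of~\cite{agm}, up to a degree convention which does not affect exactness. The rate $\lambda<1$ is the discrete-time form of the exponential condition of~\cite{kong}.

Exactness is a rigid requirement. An optimal $p$ has to vanish at every state of every optimal run, so there is no margin in which to approximate.

\subsection{Related works}
The stopping ranks of~\cite{adje} have counterparts based on Lyapunov and comparison functions~\cite{adjestable,adjekl}. Ahmadi and G\"unl\"uk~\cite{ahmadi} obtain finitely convergent linear and semidefinite approximations for a related problem with linear dynamics. All these methods unroll the system.

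Hierarchies similar to \eqref{sos} are used for peak estimation in continuous and discrete time~\cite{fantuzzi,miller}, and over an infinite horizon in~\cite{sehnalova}. The general guarantees that we know for such dynamical hierarchies are asymptotic, sometimes with a rate~\cite{schlosser}. Converse theorems for barrier certificates, such as~\cite{ratschan}, assume a positive safety margin. Here the margin is zero.

The closest result is Nie's theorem~\cite{nie}: Lasserre's hierarchy for a \emph{static} Archimedean problem converges finitely under the classical optimality conditions, hence generically. It rests on work of Scheiderer~\cite{scheiderer} and Marshall~\cite{marshall}, which we also use. Huang, Nie and Yuan~\cite{huang} extend it to moment problems with finitely many moment constraints. Nie, Qu, Tang and Zhang~\cite{sparse} characterize tightness for sparse problems, such as those given by a fixed finite horizon. These results do not cover \eqref{sos}. Its dual has infinitely many constraints, and one unknown polynomial has to serve at all times and on all cells, including at unreachable states. To our knowledge, no general finite convergence theorem was available for~\eqref{sos}.

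\subsection{Contributions and Outline of the paper}
The main contribution is a local-to-global principle (Theorem~\ref{localglobal}). Suppose that the constraints are Archimedean, that $\lambda<1$ or the system is convergent, and that the maximum is transient, that is, larger than every value on the attractor. Then \eqref{sos} is exact as soon as the optimal runs visit finitely many states and its inequalities can be solved near these states with a quadratic margin. We show that a unique nondegenerate optimal run provides such local solutions (Theorem~\ref{uniquerun}).

Section~\ref{zeros} is independent of the dynamics. It studies the zeros which are compatible with both polynomial approximation and sums of squares.

Section~\ref{main} proves the two theorems above and the generic dichotomy for maps with invertible Jacobian (Theorem~\ref{dichotomy}). It then shows how to read a unique nondegenerate maximizer from the dual program (Proposition~\ref{extraction}). It ends with invertible stable affine systems, without diagonalization and without state constraint (Theorem~\ref{affineth}).

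Section~\ref{examples} applies the results to the oscillator of~\cite{adje} and shows their limits. In particular, the exact level cannot be bounded in terms of the dimension and the degrees. Section~\ref{conclusion} concludes.

\section{On non-negative functions with finitely many zeros}\label{zeros}
In this section, $H$ is a finite family of polynomials on $\rr^n$, and smooth means $C^\infty$. For a finite set $N$, we put $\delta_N(y)=\min\{1,\operatorname{dist}(y,N)\}$, with $\delta_\emptyset=1$. A function is \emph{flat} at $\xi$ if it is smooth near $\xi$ and is $O(\norm{y-\xi}^3)$ there.

\begin{definition}
Let $a$ be smooth near $\xi\in S(H)$. The point $\xi$ is a \emph{regular zero} of $a$ on $S(H)$ if $a(\xi)=0$ and there exist $t\in M(H)$ and $c>0$ such that
\begin{equation}\label{regzero}
a(y)-t(y)\geq c\norm{y-\xi}^2\quad\text{on a neighbourhood of $\xi$ in $\rr^n$}.
\end{equation}
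A function is \emph{regular on $S(H)$} if it is continuous and non-negative there and all its zeros in $S(H)$ are regular.
\end{definition}

If $S(H)$ is compact and $a$ is regular on it, then its zero set $N$ is finite, and $a\geq c\,\delta_N^2$ on $S(H)$ for some $c>0$.

Consider the maximization of a smooth function $\varphi$ on $S(H)$. A point $\xi\in S(H)$ is a \emph{KKT point} if there are $\mu_h\geq0$, with $\mu_hh(\xi)=0$, such that the Lagrangian $\mathcal L=\varphi+\sum_h\mu_hh$ satisfies $\nabla\mathcal L(\xi)=0$. It is \emph{nondegenerate} if, for some such multipliers, $\nabla^2\mathcal L(\xi)$ is negative definite on
\[
\{\zeta\mid \mu_h\nabla h(\xi)^\intercal\zeta=0\ \text{for all }h\}.
\]
Under strict complementarity, this is the usual second-order sufficient condition.

\begin{lemma}\label{kkt}
Let $\xi$ be a nondegenerate KKT point, and let $t=\sum_h\mu_hh(1-\kappa h)^2$. For large $\kappa$, the function $\varphi+t$ has zero gradient and negative definite Hessian at $\xi$. In particular, $\xi$ is a regular zero of $\varphi(\xi)-\varphi$.
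\end{lemma}
\begin{proof}
We have $t\in M(H)$ and $t(\xi)=0$. The gradient of $\varphi+t$ at $\xi$ is $\nabla\mathcal L(\xi)=0$. Its Hessian is $\nabla^2\mathcal L(\xi)-4\kappa\sum_h\mu_h\nabla h(\xi)\nabla h(\xi)^\intercal$, which is negative definite for large $\kappa$ by Finsler's lemma.
\end{proof}

\begin{lemma}\label{approx}
The following assertions hold.
\begin{enumerate}
\item Let $a$ be regular on a compact set $S(H)$, with zero set $N$. There is $\eps>0$ such that $a+b$ is regular with the same zeros whenever $b$ is continuous, is flat on $N$, and satisfies $|b|\leq\eps\delta_N^2$ on $S(H)$.
\item Let $v$ be continuous on a closed ball $B$ and smooth near a finite subset $F$ of its interior. For all $\eps>0$, there is a polynomial $p$ such that $|p-v|\leq\eps\delta_F^3$ on $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{1.} We have $a+b\geq(c-\eps)\delta_N^2$ on $S(H)$. A flat term preserves \eqref{regzero}, with a smaller constant and a smaller neighbourhood.

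\emph{2.} A cut-off gives smooth functions which coincide with $v$ on a fixed neighbourhood of $F$ and tend to $v$ uniformly on $B$. So we may assume that $v$ is smooth. Take polynomials converging to $v$ in $C^3(B)$. Correct them by Hermite interpolation, in a fixed degree, so that their derivatives of order at most two agree with those of $v$ on $F$. The corrections tend to zero, and Taylor's formula gives the result.
\end{proof}

We use the following known theorem. When there is no zero, it is Putinar's theorem~\cite{putinar}.

\begin{theorem}[Scheiderer~\cite{scheiderer}, Marshall~\cite{marshall}]\label{sm}
Let $M(H)$ be Archimedean and let $b$ be a polynomial which is non-negative on $S(H)$. Suppose that, at every zero of $b$ in $S(H)$, all the $h\in H$ are positive and $\nabla^2b$ is positive definite. Then $b\in M(H)$.
\end{theorem}

The next statement is a variant of the criteria of~\cite{marshall,nie} which needs no constraint qualification.

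\begin{proposition}\label{static}
If $M(H)$ is Archimedean, every polynomial $a$ which is regular on $S(H)$ belongs to $M(H)$.
\end{proposition}
\begin{proof}
Let $N$ be the zero set. For $\xi\in N$, choose $t_\xi$ and pairwise disjoint neighbourhoods on which \eqref{regzero} holds. Choose smooth functions $0\leq\chi_\xi\leq1$, supported in these neighbourhoods and equal to $1$ near $\xi$. Since $t_\xi\geq0$ on $S(H)$, the function $a-\sum_\xi\chi_\xi^2t_\xi$ is at least $c\,\delta_N^2$ there, for some $c>0$. At each point of $N$, it has value zero, zero gradient and positive definite Hessian.

By Lemma~\ref{approx}, these properties persist for $b=a-\sum_\xi\pi_\xi^2t_\xi$, where the $\pi_\xi$ are suitable polynomial approximations of the $\chi_\xi$. Thus $b>0$ on $U\setminus N$ for some open set $U\supset S(H)$.

Add to $H$ a polynomial $c'-\norm y^2\in M(H)$, and put $H'=\{h+\eta\mid h\in H\}$. For small $\eta>0$, compactness gives $S(H')\subset U$. Theorem~\ref{sm} yields $b\in M(H')\subset M(H)$. Hence $a\in M(H)$.
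\end{proof}

Nondegeneracy is generic. The use of Sard's theorem for this purpose goes back to~\cite{spingarn}. We need a version in which only the objective is perturbed, and only through a given map.

\begin{proposition}\label{sard}
Let $\Phi:\rr^n\to\rr^n$ and $f_0:\rr^n\to\rr$ be polynomial, and put $\varphi_q=f_0\circ\Phi+q^\intercal\Phi$. For almost every $q\in\rr^n$, every local maximizer of $\varphi_q$ on $S(H)$ which is a KKT point, and at which $D\Phi$ is invertible, is nondegenerate.
\end{proposition}
\begin{proof}
For $J\subset H$, let $S_J$ be the set of points where $D\Phi$ is invertible and the $h\in J$ vanish with linearly independent gradients. It is empty or an analytic manifold of dimension $n-|J|$. Let $S'_J\subset S_J$ consist of the points where some $h\in H$ vanishes without vanishing on a neighbourhood in $S_J$. By analyticity, $S'_J$ is a null subset of $S_J$, and it is empty in dimension zero. Define
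\[
\Psi_J:S_J\times\rr^J\to\rr^n,\qquad \Psi_J(y,\mu)=-\nabla f_0(\Phi(y))-D\Phi(y)^{-\intercal}\sum_{h\in J}\mu_h\nabla h(y).
\]
Both sides have dimension $n$. So almost every $q$ is, for all $J$, a regular value of $\Psi_J$ lying outside $\Psi_J(S'_J\times\rr^J)$.

Fix such a $q$, and let $\xi$ be a maximizer as in the statement. By Carath\'eodory's theorem, we can choose multipliers whose support $J$ has independent gradients. Then $q=\Psi_J(\xi,\mu)$. Since $\xi\notin S'_J$, a neighbourhood of $\xi$ in $S_J$ is contained in $S(H)$. Hence $\nabla^2\mathcal L(\xi)$ is negative semi-definite on the tangent space of $S_J$.

Let $\zeta$ be in the kernel of this restricted form. Then $\nabla^2\mathcal L(\xi)\zeta+\sum_{h\in J}\mu'_h\nabla h(\xi)=0$ for some $\mu'$. The gradient of the Lagrangian vanishes identically when $q=\Psi_J(y,\mu)$. Differentiating this identity in the direction $(\zeta,\mu')$ gives $D\Phi(\xi)^\intercal D\Psi_J(\xi,\mu)(\zeta,\mu')=0$. Both factors are invertible, so $\zeta=0$.
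\end{proof}

\section{Maximization of a polynomial over the reachable values set}\label{main}
We now consider Problem~\eqref{optpb}.

\begin{assumption}\label{arch}
The sets $M(H_0)$ and $M(H_i)$ are Archimedean.
\end{assumption}

Let $B=S(\{R^2-\norm x^2\})$ be a ball such that $\frac12B$ contains $\xin$, the projections of the cells on $\rd$, and the sets $T_i(C_i)$. Let $\att_k$ be the set of end points of all the runs of length $k$ starting in $B$, so that $\att_0=B$. These sets are compact and decreasing. We define the \emph{attractor} and its value by
\[
\att=\bigcap_{k\in\nn}\att_k,\qquad \nu_\infty=\max_{x\in\att}f(x),
\]
with $\max\emptyset=-\infty$. The system is \emph{convergent} if $m=0$, $\att=\{e\}$, the point $e$ lies in exactly one cell $C_i$, $T_i(e)=e$, and the spectral radius satisfies $\rho(DT_i(e))<1$.

\begin{assumption}\label{rate}
Either $\lambda<1$, or $\lambda=1$ and the system is convergent.
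\end{assumption}

Both assumptions are in force in Subsections~\ref{glue}--\ref{algo}. When $\lambda<1$, the attractor is arbitrary and may be chaotic.

\subsection{From local invariants to a global one}\label{glue}
Suppose that $\nuopt>\nu_\infty$, and put $g=f-\nuopt$. By compactness, there is $K\geq1$ such that $g<0$ on $\att_K$. Since $\rea_k\subset\att_K$ for $k\geq K$, the supremum \eqref{optpb} is attained. The integer $K$ appears only in the proofs.

An \emph{optimal run} is a run from $\xin$ to a zero of $g$. We put
\[
Z_n=\{z\in\rea\mid \text{some run of length $n$ leads from $z$ to a zero of $g$}\},\qquad Z=\bigcup_nZ_n .
\]
Thus $Z$ is the set of states of the optimal runs, and $Z_n=\emptyset$ for $n\geq K$.

\begin{definition}
Suppose that $Z$ is finite. A \emph{local invariant} is a family $(p_z)_{z\in Z}$, with $p_z$ smooth near $z$, such that:
\begin{itemize}
\item[(L1)] each $z\in Z\cap\xin$ is a regular zero of $-p_z$ on $\xin$;
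\item[(L2)] if $z\in Z$, $(z,u)\in C_i$ and $z'=T_i(z,u)\in Z$, then $(z,u)$ is a regular zero of $\lambda p_z-p_{z'}\circ T_i$ on $C_i$;
\item[(L3)] each $z\in Z_0$ is a regular zero of $p_z-g$ on $\rd=S(\emptyset)$.
\end{itemize}
\end{definition}

Following an optimal run through $z$, we see that $p_z(z)=0$.

\begin{theorem}[Local-to-global principle]\label{localglobal}
Suppose that Assumptions~\ref{arch} and~\ref{rate} hold and that $\nuopt>\nu_\infty$. If $Z$ is finite and a local invariant exists, then \eqref{sos} has a feasible point with $w=\nuopt$. In particular, it is exact.
\end{theorem}

The proof has two parts. We first extend the local invariant to a continuous function on $B$. We then replace this function by a polynomial with the required decompositions.

For polynomials $\alpha,\beta$ and a continuous function $v$ on $B$, the \emph{slacks} of $v$ are
\[
\alpha-v\ \text{ on }\xin,\qquad \lambda v-v\circ T_i\ \text{ on }C_i,\qquad v-\beta\ \text{ on }B .
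\]
We call $v$ a \emph{regular certificate for $(\alpha,\beta)$} if it is smooth near a finite set $F\subset\frac12B$, its slacks are regular, and their zeros involve only states of $F$. For a zero $(x,u)\in C_i$, this means that both $x$ and $T_i(x,u)$ belong to $F$.

For $a$ continuous on $B$, we write
\[
\pre a(x)=\max\{a(T_i(x,u))\mid i,u\text{ such that }(x,u)\in C_i\}.
\]
Since the cells are compact, $\pre a$ is upper semicontinuous, with values in $[-\infty,\infty)$. It may jump at the boundaries of the cells. The following insertion lemma handles these jumps.

\begin{lemma}\label{insert}
Let $b:B\to[-\infty,\infty)$ be upper semicontinuous, let $E\subset B$ be compact, and let $N\subset E$ be finite, with $b<0$ on $E\setminus N$. For $z\in N$, let $p_z$ be continuous near $z$. Suppose that every $x\neq z$ near $z$ satisfies $b(x)<p_z(x)$, and also $p_z(x)<0$ if $x\in E$. Then there is a continuous function $a$ on $B$ such that
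\[
a=p_z\text{ near each }z\in N,\qquad a>b\text{ on }B\setminus N,\qquad a<0\text{ on }E\setminus N.
\]
\end{lemma}
\begin{proof}
Choose disjoint neighbourhoods of the points of $N$ on which the hypotheses hold. For $x\notin N$, choose a constant $c_x>b(x)$, negative if $x\in E$. Choose a neighbourhood of $x$ on which $b<c_x$, whose closure misses $N$, and which misses $E$ if $x\notin E$. Extract a finite cover of $B$. A subordinate partition of unity, applied to the functions $p_z$ and the constants $c_x$, gives $a$.
\end{proof}

The next function takes care of the infinite horizon.

\begin{lemma}\label{floor}
For all $\theta>0$, there is a continuous function $\ell$ on $B$ such that $-\theta<\ell<0$ and $\lambda\ell-\ell\circ T_i>0$ on every $C_i$, with one exception. When $\lambda=1$, the function $\ell$ is smooth near $e$, and $e$ is a regular zero of this slack.
\end{lemma}
\begin{proof}
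If $\lambda<1$, take $\ell=-\theta/2$.

Let $\lambda=1$, and let $C_i$ be the cell of $e$. Let $P\succ0$ solve $P-DT_i(e)^\intercal P\,DT_i(e)=\mathrm{Id}$, and put $V_0(x)=(x-e)^\intercal P(x-e)$. Choose $\eta>0$ such that $\{V_0\leq2\eta\}$ meets no other cell and $V_0-V_0\circ T_i\geq\frac12\norm{x-e}^2$ on this set.

The function $b_0=V_0-\eta$ is negative on some $\att_L$. The successors of the points of $\att_k$ lie in $\att_{k+1}$. So Lemma~\ref{insert}, with $N=\emptyset$, successively gives continuous functions $b_1,\ldots,b_L$ with $b_n>2\pre b_{n-1}$ on $B$ and $b_n<0$ on $\att_{L-n}$. In particular, $b_L<0$ on $B$.

Put $V_1=\max\{0,b_0,\ldots,b_L\}$. This function vanishes near $e$ and is at least $\eta$ where $V_0\geq2\eta$. It satisfies $V_1(y)\leq V_1(x)/2$ for each transition from $x$ to $y$. Hence, for large $c$, the function $V=V_0+cV_1$ decreases strictly along every transition from a state other than $e$. It equals $V_0$ near $e$. Take $\ell=-\theta/2+\eps V$ with $\eps>0$ small.
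\end{proof}

\begin{proposition}\label{continuous}
Under the hypotheses of Theorem~\ref{localglobal}, there is a regular certificate for $(0,g)$, with $F=Z$ if $\lambda<1$ and $F=Z\cup\{e\}$ if $\lambda=1$. The zeros of its slacks are those listed in (L1)--(L3) and, when $\lambda=1$, the transition from $e$ to itself.
\end{proposition}
\begin{proof}
For $0\leq n\leq K$, put
\[
E_n=\rea\cup\att_{K-n}=\rea_0\cup\dots\cup\rea_{K-1}\cup\att_{K-n}.
\]
These sets are compact, $E_K=B$, and the successors of the points of $E_{n+1}$ lie in $E_n$. Since $g<0$ on $\att_K$, we have $Z_n\cap\att_{K-n}=\emptyset$. It follows that a point of $E_{n+1}$ with a successor in $Z_n$ belongs to $Z_{n+1}$.

\emph{Step 1: if $z\in Z_n$, then $p_z<0$ on $E_n\setminus\{z\}$ near $z$.}
Otherwise, there are points $x^l\to z$ in $E_n\setminus\{z\}$ with $p_z(x^l)\geq0$. For large $l$, they lie outside $\att_{K-n}$, so they are reached from $\xin$ in fewer than $K$ steps. Along a subsequence, the corresponding runs $(x^l_j,u^l_j)_j$ have the same length and the same modes, and they converge to a run $(z_j,u_j)_j$ from $\xin$ to $z$. All the $z_j$ belong to $Z$. For large $l$, (L1) and (L2) give
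\[
p_{z_0}(x_0^l)\leq0,\qquad p_{z_{j+1}}(x^l_{j+1})\leq\lambda p_{z_j}(x_j^l).
\]
As $p_z(x^l)\geq0$, all these are equalities. Regular zeros are isolated, so the two runs coincide. This contradicts $x^l\neq z$.

\emph{Step 2: backward induction.}
We construct continuous functions $a_0,\ldots,a_K$ on $B$ such that
\begin{equation}\label{induction}
a_n=p_z\text{ near each }z\in Z_n,\qquad a_n>b_n\text{ on }B\setminus Z_n,\qquad a_n<0\text{ on }E_n\setminus Z_n,
\end{equation}
where $b_0=g$ and $b_n=\lambda^{-1}\pre a_{n-1}$ for $n\geq1$. We apply Lemma~\ref{insert} with $E=E_n$ and $N=Z_n$. The properties of the sets $E_n$ and the induction hypothesis give $b_n<0$ on $E_n\setminus Z_n$. By Step 1, it remains to check that $b_n(x)<p_z(x)$ for $x\neq z$ near $z\in Z_n$.

For $n=0$, this is (L3). If it fails for some $n\geq1$, there are a mode $i$ and points $(x^l,u^l)\to(z,u)$ of $C_i$ such that $x^l\neq z$ and
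\[
a_{n-1}(T_i(x^l,u^l))\geq\lambda p_z(x^l).
\]
The limit $z'=T_i(z,u)$ is reachable and satisfies $a_{n-1}(z')\geq0$. So $z'\in Z_{n-1}$, and $a_{n-1}=p_{z'}$ near $z'$. This contradicts (L2), and \eqref{induction} is established.

On $Z_n$, we have $a_n=0\geq b_n$, because $g$ and all the $a_j$ are non-positive on $\rea$. So $a_n\geq b_n$ on all of $B$.

\emph{Step 3: removing the dependence on time.}
Since $E_K=B$ and $Z_K=\emptyset$, we have $a_K\leq-\theta$ on $B$ for some $\theta>0$. Take $\ell$ from Lemma~\ref{floor}, so that $a_K<\ell<0$, and put
\[
v=\max\{\ell,a_0,\ldots,a_K\}.
\]
By \eqref{induction}, $v<0$ on $\rea\setminus Z$, and $v=p_z$ near each $z\in Z$. Moreover, $v\geq a_0>g$ outside $Z_0$. With (L1) and (L3), this settles the first and the last slack.

Consider a transition from $x$ to $y$. If $v(y)=\ell(y)$, then $\lambda v(x)\geq\lambda\ell(x)\geq v(y)$, strictly unless $\lambda=1$ and $x=e$. Otherwise, $v(y)=a_n(y)$ for some $n<K$, and
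\[
\lambda v(x)\geq\lambda a_{n+1}(x)\geq a_n(y)=v(y).
\]
Equality forces $x\in Z_{n+1}$ and $a_n(y)=0$, hence $y\in Z_n$. Such a zero is regular by (L2).

Finally, let $\lambda=1$. The point $e$ lies outside $Z$ and is its own successor. Hence $a_0(e)<\dots<a_K(e)<\ell(e)$. So $v=\ell$ near $e$, and this last zero is regular too.
\end{proof}

The second part uses a perturbation of high degree, in the spirit of~\cite{netzer}, chosen so that it does not move the zeros.

\begin{proposition}\label{polynomial}
If there is a regular certificate for $(\alpha,\beta)$, then there is a polynomial one, $p$, with the same set $F$ and the same zeros, such that
\[
\alpha-p\in M(H_0),\qquad\lambda p-p\circ T_i\in M(H_i)\ \text{ for all }i,\qquad p-\beta\in\Sigma .
\]
\end{proposition}
\begin{proof}
Let $v$ be the certificate, and let $N_i$ be the zero set of its slack on $C_i$. Since $T_i$ is Lipschitz on $C_i$, we have
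\[
\delta_F(x)+\delta_F(T_i(x,u))\leq c\,\delta_{N_i}(x,u)\quad\text{on }C_i.
\]
By Lemma~\ref{approx}, a polynomial $p_0$ with $|p_0-v|\leq\eps\delta_F^3$ on $B$ is therefore a regular certificate with the same zeros, when $\eps$ is small.

Put $\tau=\norm x^2/R^2$. Proposition~\ref{static} gives $p_0-\beta=s_0+s_1(1-\tau)$ with $s_0,s_1\in\Sigma$. For $l\geq1$, define
\begin{equation}\label{psi}
\psi_l=\tau^{2l}\prod_{z\in F}\left(\frac{\tau-\tau(z)}{1-\tau(z)}\right)^4.
\end{equation}
This is a square, and $\psi_l\geq\tau$ when $\tau\geq1$. Thus $1-\tau+\psi_l$ is a non-negative polynomial in the single variable $\tau$, hence a sum of squares. So $p=p_0+s_1\psi_l$ satisfies $p-\beta\in\Sigma$.

The added term is non-negative and flat on $F$, so the last slack stays regular with the same zeros. On $\frac12B$, this term is at most $c'16^{-l}\delta_F^4$. For large $l$, the other slacks therefore stay regular with the same zeros, and Proposition~\ref{static} applies to them.
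\end{proof}

Theorem~\ref{localglobal} follows from Propositions~\ref{continuous} and~\ref{polynomial}.

\begin{remark}\label{asymptotic}
The same proof applies to $g=f-w$ for any $w>\max\{\nuopt,\nu_\infty\}$, with $Z=\emptyset$. So $w_r\to\nuopt$ whenever $\nuopt\geq\nu_\infty$. Conversely, if $\lambda<1$, a feasible $p$ satisfies $p\leq\lambda^k\max_B|p|$ on $\att_k$. It is then non-positive on $\att$, and $w_r\geq\nu_\infty$ for all $r$.
\end{remark}

\subsection{About the existence of a local invariant}\label{local}
Fix modes $i_0,\ldots,i_{k-1}$. By \eqref{system}, the states $x_j$ are polynomials in $(x_0,u_0,\ldots,u_{k-1})$. In these variables, consider the program
\[
\max f(x_k)\quad\text{s.t.}\quad h(x_0)\geq0\ \ (h\in H_0),\qquad h(x_j,u_j)\geq0\ \ (j<k,\ h\in H_{i_j}).
\]
A run is \emph{nondegenerate} if it is a nondegenerate KKT point of the program given by its own modes. The constraints of the cells may be active along the run.

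\begin{theorem}\label{uniquerun}
Suppose that Assumptions~\ref{arch} and~\ref{rate} hold and that $\nuopt>\nu_\infty$. If the optimal run is unique and nondegenerate, then \eqref{sos} has a feasible point with $w=\nuopt$.
\end{theorem}
\begin{proof}
Let $z_0,\ldots,z_k$ be the states of the optimal run, and let $\xi_j=(z_j,\bar u_j)$ be its state-input pairs. The $z_j$ are distinct, $Z\cap\xin=\{z_0\}$, $Z_0=\{z_k\}$, and the only transitions between points of $Z$ are those of the run. Indeed, any exception would produce a second optimal run.

Lemma~\ref{kkt} gives $t_{\rm in}\in M(H_0)$ and $t_j\in M(H_{i_j})$, vanishing at $z_0$ and $\xi_j$ respectively, such that $t_{\rm in}(x_0)+\sum_jt_j(x_j,u_j)+g(x_k)$ has the following property:
\begin{equation}\label{star}
\text{at the optimal run, its value and gradient vanish and its Hessian is negative definite.}
\end{equation}
Put $r_j=t_j+\eps\norm{\cdot-\xi_j}^2$ and $\pi_k=g+\eps\norm{\cdot-z_k}^2$. We use the backward recursion of differential dynamic programming~\cite{mayne} to construct $\pi_{k-1},\ldots,\pi_0$ such that each function
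\[
\Phi_j(x_0,u_0,\ldots,u_{j-1})=t_{\rm in}(x_0)+\sum_{l<j}r_l(x_l,u_l)+\pi_j(x_j)
\]
satisfies \eqref{star}. For small $\eps>0$, this is true of $\Phi_k$.

Suppose that it is true of $\Phi_{j+1}$. The variable $u_j$ enters $\Phi_{j+1}$ only through $Q_j=r_j+\pi_{j+1}\circ T_{i_j}$. Hence $\nabla_uQ_j(\xi_j)=0$ and $\nabla^2_{uu}Q_j(\xi_j)\prec0$. The implicit function theorem gives a smooth map $u(x)$, with $u(z_j)=\bar u_j$, such that
\[
\pi_j(x):=Q_j(x,u(x))\geq Q_j(x,u)\quad\text{for $(x,u)$ near }\xi_j .
\]
If $m=0$, we simply put $\pi_j=Q_j$. The function $\Phi_j$ is the restriction of $\Phi_{j+1}$ to the graph $u_j=u(x_j)$, so it inherits \eqref{star}.

Near $\xi_j$, we now have $\pi_j-\pi_{j+1}\circ T_{i_j}-t_j\geq\eps\norm{\cdot-\xi_j}^2$, with equality at $\xi_j$. So the functions $p_{z_j}=\lambda^{j-k}\pi_j$ satisfy (L2). Property \eqref{star} for $\Phi_0$ gives (L1), and the definition of $\pi_k$ gives (L3). We conclude by Theorem~\ref{localglobal}.
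\end{proof}

For a single map, several optimal runs can be allowed. We call the system \emph{unguarded} if it has one mode $(C,T)$, no input, and $\rea\cup\att$ lies in the interior of $C$. Then $\rea_k=T^k(\xin)$. The set $\rea\cup\att=\bigcap_k(\rea\cup\att_k)$ is compact, and compactness also gives $T(\att)=\att$. We write $f_k=f\circ T^k$ for $k\geq0$. An \emph{optimal couple} is a pair $(k,x)\in\nn\times\xin$ such that $f_k(x)=\nuopt$.

\begin{proposition}\label{onepeak}
Let the system be unguarded, with $\nuopt>\nu_\infty$. Suppose that, for each optimal couple $(k,x)$, the point $x$ is a nondegenerate KKT point of $f_k$ on $\xin$ and belongs to no other optimal couple. Then $Z$ is finite and a local invariant exists.
\end{proposition}
\begin{proof}
Optimal ranks are smaller than $K$, and nondegenerate maximizers are isolated. So $Z$ is finite. Each $z\in Z$ lies in exactly one $Z_n$, and $T(z)\in Z$ if and only if $n\geq1$. Put
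\[
p_z(x)=\lambda^{-n}\Big(g(T^n(x))+\eps\sum_{j=0}^n\norm{T^j(x)-T^j(z)}^2\Big).
\]
For $n\geq1$, we have $\lambda p_z-p_{T(z)}\circ T=\lambda^{1-n}\eps\norm{x-z}^2$, which gives (L2). For $n=0$, we have $p_z-g=\eps\norm{x-z}^2$, which gives (L3). If $z\in\xin$, then $(n,z)$ is an optimal couple, and Lemma~\ref{kkt} gives (L1) for small $\eps>0$.
\end{proof}

\subsection{About the condition $\nuopt>\nu_\infty$}\label{necessity}
We next show that, for generic objectives, this condition decides exactness. The obstruction in the other case is of first order.

\begin{proposition}\label{adjoint}
Let the system be unguarded, and let $\xin$ have non-empty interior. If \eqref{sos} is exact, then $\nu_\infty\leq\nuopt$, and there is a polynomial $p$ such that
\begin{equation}\label{costate}
\lambda^n\nabla p(x)=\nabla f_n(x)\qquad\text{whenever }x\in\rea\cup\att\text{ and }f_n(x)=\nuopt .
\end{equation}
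\end{proposition}
\begin{proof}
Take feasible points $(p^l,w^l)$ of a fixed level, with $w^l\to\nuopt$. On $\xin$, we have $f-w^l\leq p^l\leq0$. As $\xin$ has non-empty interior, a subsequence converges to a polynomial $p$. It satisfies $p\leq0$ on $\xin$, $p\circ T\leq\lambda p$ on $C$, and $p\geq f-\nuopt$ on $\rd$.

Thus $p\leq0$ on $\rea$. Also $p\leq0$ on $\att$: for $\lambda<1$ by the argument of Remark~\ref{asymptotic}, and for $\lambda=1$ because $e$ is a limit of reachable values. This gives $\nu_\infty\leq\nuopt$.

Let $x$ and $n$ be as in \eqref{costate}. The orbit of $x$ stays in the interior of $C$. Hence $\lambda^np\geq p\circ T^n\geq f_n-\nuopt$ near $x$. Equality holds at $x$, since $p(x)\leq0$. So the gradients agree at $x$.
\end{proof}

We say that $\xin$ is \emph{qualified} if $H_0$ is affine, or if the gradients of the active constraints are linearly independent at each point of $\xin$. In both cases, every local maximizer is a KKT point.

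\begin{theorem}[Generic dichotomy]\label{dichotomy}
Suppose that Assumption~\ref{arch} holds, that the system is unguarded, and that $DT$ is invertible on $\rea\cup\att$. Let $\xin$ be qualified, with non-empty interior. Fix a polynomial $\bar f$, and put $f=\bar f+q^\intercal x$. For almost every $q\in\rd$, the following statements hold.
\begin{enumerate}
\item If the system is convergent, then \eqref{sos} with $\lambda=1$ is exact if and only if $\nuopt>f(e)$.
\item If $\nuopt>\nu_\infty$, then \eqref{sos} is exact for every $\lambda\in(0,1)$.
\item If $\nuopt\leq\nu_\infty$ and $\att$ has Lebesgue measure zero, then \eqref{sos} is exact for at most countably many $\lambda\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $q\mapsto\max_{\rea\cup\att}f$ is convex, and every maximizer is a subgradient of it. So the maximizer is unique for almost every $q$. We discard the other values of $q$, and the null sets given by Proposition~\ref{sard} for $\Phi=T^k$, $k\in\nn$. If $\att$ is a null set, we also discard the null set $-\nabla\bar f(\att)$, so that $\nabla f$ does not vanish on $\att$.

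Suppose that $\nuopt>\nu_\infty$. If a point belonged to two optimal couples, the unique maximizer would be periodic and would lie in $\att$. This is impossible. So Proposition~\ref{onepeak} and Theorem~\ref{localglobal} apply. This proves the second statement and the sufficiency in the first.

Suppose that the system is convergent, that $\nuopt\leq f(e)$, and that \eqref{sos} is exact for $\lambda=1$. By Proposition~\ref{adjoint}, $\nuopt=f(e)$. Equation~\eqref{costate} at $e$, with $n=0$ and $n=1$, gives $\nabla f(e)=DT(e)^\intercal\nabla f(e)$. Since $\rho(DT(e))<1$, we get $\nabla f(e)=0$, which was excluded.

For the third statement, Proposition~\ref{adjoint} allows us to assume that $\nuopt=\nu_\infty$. Choose $y_0\in\att$ with $f(y_0)=\nuopt$, and points $y_n\in\att$ with $T(y_{n+1})=y_n$. By the chain rule, the vectors $\nabla f_n(y_n)$ are non-zero. For each rate $\lambda$ giving exactness, \eqref{costate} provides a polynomial $p_\lambda$ such that
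\[
\nabla p_\lambda(y_n)=\lambda^{-n}\nabla f_n(y_n)\qquad\text{for all }n\in\nn .
\]
The sequences $(\lambda^{-n})_n$ are linearly independent, and hence so are the $p_\lambda$. The space of polynomials has countable dimension, which ends the proof.
\end{proof}

The dynamical hypotheses of the last two statements hold, for instance, if $\xin\cup T(C)$ lies in the interior of $C$ and $0<|\det DT|<1$ on $C$. Indeed, $T(\att)=\att$ then forces $\att$ to be a null set.

\subsection{Algorithm to solve Problem~\eqref{optpb}}\label{algo}
The algorithm of~\cite{adje} returns an optimal rank and an optimal initial state. Both can be read from the dual of the level $r$.

The unknowns of the dual are linear forms $\Lin$, $L_i$ and $\Lout$ on the polynomials of degree at most $2r$. They must be non-negative on the truncations of $M(H_0)$, $M(H_i)$ and $\Sigma$ respectively. One maximizes $\Lout(f)$ subject to $\Lout(1)=1$ and
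\begin{equation}\label{liouville}
\Lin(p)=\Lout(p)+\sum_iL_i(\lambda p-p\circ T_i)
\end{equation}
for all $p$ for which these terms are defined.

\begin{proposition}\label{extraction}
Under the hypotheses of Theorem~\ref{uniquerun}, let $k$ and $z_0$ be the length and the origin of the optimal run. For all large $r$, the dual attains the optimal value $\nuopt$, and each of its optimal solutions satisfies
\[
\Lin(1)=\lambda^k,\qquad\Lin(x)=\lambda^kz_0 .
\]
\end{proposition}
\begin{proof}
The evaluations at $z_0$, at the $\xi_j$ and at $z_k$, with weights $\lambda^k$, $\lambda^{k-1-j}$ and $1$, give a feasible point of value $\nuopt$. It is optimal for large $r$, by weak duality. So every optimal solution satisfies $\Lout(g)=0$.

Suppose that $(\alpha,\beta)$ has a regular certificate, and take $p$ from Proposition~\ref{polynomial}. For large $r$, Equation~\eqref{liouville} gives
\begin{equation}\label{compare}
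\Lin(\alpha)\geq\Lin(p)\geq\Lout(p)\geq\Lout(\beta).
\end{equation}
Let $v$ be given by Proposition~\ref{continuous}. Let $\chi$ be smooth, equal to $\lambda^j$ near $z_j$, and zero near $e$ if $\lambda=1$. The slacks of $v\pm\eps\chi$ for the pair $(\pm\eps,\,g\pm\eps\lambda^k)$ agree with those of $v$ near their zeros. So $v\pm\eps\chi$ are regular certificates for small $\eps>0$, and \eqref{compare} gives $\Lin(1)=\lambda^k$.

For small $\eps>0$, the function $v$ is also a regular certificate for $(-\eps\norm{x-z_0}^2,g)$. Hence $\Lin(\norm{x-z_0}^2)=0$. The Cauchy--Schwarz inequality for $\Lin$ gives $\Lin(x-z_0)=0$.
\end{proof}

For an unguarded system and $\lambda<1$, this yields the following procedure, in which semidefinite programs are supposed to be solved exactly. For increasing $r$:
\begin{enumerate}
\item Solve the level $r$ and its dual.
\item When they are defined, form $k=\ln\Lin(1)/\ln\lambda$ and $z=\Lin(x)/\Lin(1)$.
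\item If $k\in\nn$, $z\in\xin$ and $f_k(z)=w_r$, return $(w_r,z,k)$.
\end{enumerate}
Any output is optimal, because $w_r\geq\nuopt$. Under the hypotheses of Theorem~\ref{uniquerun}, the procedure stops. It does not need to be given a stopping rank or a Lyapunov function.

\subsection{From polynomial systems to affine ones}\label{affine}
Let $T(x)=Ax+b$ with $\rho(A)<1$, and let $e=(\mathrm{Id}-A)^{-1}b$. Let $\xin$ be a polytope, given by affine inequalities. As in~\cite{adje}, the state is not constrained. The hierarchy of~\cite{agm} is then
\begin{equation}\label{free}
\inf\ w\quad\text{s.t.}\quad-p\in M(H_0),\qquad p-p\circ T\in\Sigma,\qquad w+p-f\in\Sigma .
\end{equation}
Its cell is $\rd$, so Assumption~\ref{arch} fails and a further argument is needed.

After an affine change of coordinates, we may suppose that $e=0$, $\norm A_2<1$, and $\norm x<1/2$ on $\xin$. With the auxiliary cell $C=S(\{1-\norm x^2\})$, the system is unguarded and convergent. Local invariants refer to this system, with $\lambda=1$.

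\begin{proposition}\label{global}
If $\nuopt>f(e)$, $Z$ is finite and a local invariant exists, then \eqref{free} has a feasible point with $w=\nuopt$.
\end{proposition}
\begin{proof}
We write $\Delta a=a-a\circ A$, and $a\ges a'$ when $a-a'\in\Sigma$. We use the fact that $\Sigma$ is closed in each bounded degree. Let $p$ be the polynomial regular certificate for $(0,g)$ given by Propositions~\ref{continuous} and~\ref{polynomial}, with $F=Z\cup\{0\}$. Put $\gamma=-p(0)\geq0$. Define $\psi_l$ by \eqref{psi}, now with $\tau=\norm x^2$.

\emph{Step 1: the invariance inequality.}
Fix a finite-dimensional space $W$ of polynomials in which Hermite interpolation of order two on $F$ has a unique solution. Let $\Pi a\in W$ be the interpolant of $a$. Let $W_0$ be the subspace of the $\pi\in W$ such that $\Delta\pi$ is flat at the zeros of $\Delta p$ in $C$.

By Lemma~\ref{approx}, $\Delta(p+\pi)$ is regular on $C$ for small $\pi\in W_0$. Choose finitely many such $\pi_j$ whose convex hull $U$ is a neighbourhood of $0$ in $W_0$. Proposition~\ref{static} gives $s_j\in\Sigma$ with $\Delta(p+\pi_j)\ges s_j(1-\tau)$. Put $s=\gamma+2+\sum_js_j$. Since $\psi_l$ and $1-\tau+\psi_l$ belong to $\Sigma$, we get
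\begin{equation}\label{hull}
\Delta(p+\pi)+s\psi_l\ges(\gamma+2)\psi_l\qquad\text{for all }\pi\in U\text{ and }l\geq1 .
\end{equation}

The series $G_l=\sum_{k\geq0}(s\psi_l)\circ A^k$ converges coefficientwise, because $s\psi_l$ has no constant term. Its sum belongs to $\Sigma$ and satisfies $\Delta G_l=s\psi_l$. On $\frac12C$, the derivatives of $s\psi_l$ of order at most three are bounded by $c\,l^3\norm x^{4l-3}$. Summing over $k$ shows that $G_l\to0$ in $C^3(\frac12C)$. In particular, $\Pi G_l\to0$. Moreover, $\Pi G_l\in W_0$, since $\Delta G_l$ is flat on $F$ and each zero $x\in C$ of $\Delta p$ satisfies $x,Ax\in F$.

For large $l$, put $p_1=p+G_l-\Pi G_l$. Then $p_1(0)=-\gamma$, and \eqref{hull} gives $\Delta p_1\ges(\gamma+2)\psi_l$. Hence
\begin{equation}\label{coercive}
\Delta p_1\in\Sigma,\qquad p_1+\gamma=\sum_{k\geq0}(\Delta p_1)\circ A^k\ges(\gamma+2)\psi_l .
\end{equation}
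The difference $p_1-p$ is flat on $F$ and small in $C^3(\frac12C)$. So $-p_1$ is regular on $\xin$ and belongs to $M(H_0)$. For the same reason, $p_1-g\geq c\,\delta_{Z_0}^2$ on $\frac12C$ for some $c>0$. On the rest of $C$, we have $p_1\geq p-\Pi G_l>g$.

\emph{Step 2: the last inequality.}
By \eqref{coercive}, we have $p_1\geq2$ outside $C$, and $2+\gamma+p_1\ges1+\tau$. So $M(\{1-p_1\})$ is Archimedean, and $p_1-g$ is regular on $\{p_1\leq1\}\subset C$. Proposition~\ref{static} gives
\[
p_1-g=s'+s''(1-p_1),\qquad s',s''\in\Sigma .
\]
The polynomial $(1+\tau)^n$ has a positive definite Gram matrix in the monomials of degree at most $n$. For suitable $n$ and $c'>0$, we therefore have
\[
c'(2+\gamma+p_1)^n\ges c'(1+\tau)^n\ges s''.
\]
Define the univariate polynomials
\[
\omega(y)=y^2\Big(\frac{y+\gamma}{1+\gamma}\Big)^{2j},\qquad\varphi(y)=y+c'(2+\gamma+y)^n\omega(y).
\]
The polynomial $\omega$ is a square, and $1-y+\omega(y)\geq0$ on $\rr$. Hence
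\[
\varphi(p_1)-g\ges s'+s''\big(1-p_1+\omega(p_1)\big)\ges0 .
\]

It remains to check that composing with $\varphi$ preserves the other two constraints. We have $\varphi'\geq1$ on $[0,\infty)$, and $\varphi'\to1$ uniformly on $[-\gamma,0]$ as $j\to\infty$. Fix $j$ such that $\varphi'\geq0$ on $[-\gamma,\infty)$. Then $\varphi'\in\Sigma+(y+\gamma)\Sigma$. So, if $a+\gamma$ and $a'+\gamma$ belong to $\Sigma$,
\[
\varphi(a)-\varphi(a')=(a-a')\int_0^1\varphi'\big(\theta a+(1-\theta)a'\big)\,d\theta\ \in\ (a-a')\,\Sigma .
\]
We apply this to the pairs $(p_1,p_1\circ A)$ and $(0,p_1)$. As $\varphi(0)=0$, the point $(\varphi(p_1),\nuopt)$ is feasible for \eqref{free}.
\end{proof}

In the notation of~\cite{adje}, the condition $\nuopt>f(e)$ reads $\mathrm{Pos}^{>}_\nu\neq\emptyset$.

\begin{theorem}\label{affineth}
Let $A$ be invertible, with $\rho(A)<1$, and let $\xin$ be a polytope with non-empty interior.
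\begin{enumerate}
\item Let $f=\bar f+q^\intercal x$, where $\bar f$ is any polynomial. For almost every $q$, the hierarchy \eqref{free} is exact if and only if $\nuopt>f(e)$.
\item Let $f=x^\intercal Qx+q^\intercal x$, where $Q\succ0$ or $Q\prec0$, and $q$ is arbitrary. Then \eqref{free} is exact if and only if one of the following holds:
\begin{enumerate}
\item $e$ maximizes $f$ on $\rd$;
\item $\nuopt>f(e)$, and $\nabla f_k(x)=\nabla f_l(x)$ whenever $(k,x)$ and $(l,x)$ are both optimal couples.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
If \eqref{free} is exact, then so is \eqref{sos} with the cell $C$ and $\lambda=1$. The first statement thus follows from the proof of Theorem~\ref{dichotomy}, with Proposition~\ref{global} in place of Theorem~\ref{localglobal}.

For the second statement, suppose first that \eqref{free} is exact. If $\nuopt>f(e)$, then \eqref{costate} gives (b). Otherwise $\nuopt=f(e)$, and $\nabla f(e)=0$ as in the proof of Theorem~\ref{dichotomy}. The case $Q\succ0$ would give $f>f(e)$ on $\xin\setminus\{e\}$. So $Q\prec0$, and (a) holds.

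Under (a), the point $(p,w)=(0,f(e))$ is feasible and $\nuopt=f(e)$. Assume (b). Each $f_k$ is strictly convex or strictly concave, so it has finitely many maximizers on $\xin$. Hence $Z$ is finite. For $z\in Z$, let $n(z)$ be the largest $n$ such that $z\in Z_n$, and put $\zeta_z=\nabla f_{n(z)}(z)$.

If $z$ and $T(z)$ belong to $Z$, then $n(z)=n(T(z))+1$ and $\zeta_z=A^\intercal\zeta_{T(z)}$. If $z\in Z_0$, write $z=T^j(x)$ with $x\in\xin$. The couples $(j,x)$ and $(j+n(z),x)$ are optimal, so (b) and the invertibility of $A$ give $\zeta_z=\nabla f(z)$. Define
\[
p_z(x)=\zeta_z^\intercal(x-z)+c_z\norm{x-z}^2,\qquad
c_z=\begin{cases}\eps^{-1-n(z)}&\text{if }Q\succ0,\\-\eps^{1+n(z)}&\text{if }Q\prec0.\end{cases}
\]
The functions in (L2) and (L3) are the quadratic forms in $x-z$ with matrices $c_z\mathrm{Id}-c_{T(z)}A^\intercal A$ and $c_z\mathrm{Id}-Q$. Both are positive definite for small $\eps>0$.

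For (L1), let $z\in Z\cap\xin$, so that $z$ maximizes $f_{n(z)}$ on $\xin$. By Lemma~\ref{kkt}, it suffices to show that $z$ is a nondegenerate KKT point of $p_z$. If $Q\prec0$, the multipliers of $f_{n(z)}$ serve for $p_z$, whose Hessian is negative definite. If $Q\succ0$, strict convexity gives $\zeta_z^\intercal(x-z)<0$ on $\xin\setminus\{z\}$. Then $z$ is a vertex. By Farkas' lemma, $-\zeta_z$ is a combination of all the active gradients with positive coefficients. These gradients span $\rd$, so the second-order condition is void. Proposition~\ref{global} now applies.
\end{proof}

In particular, the gradient condition in (b) holds whenever the optimal rank is unique.

\section{Examples}\label{examples}
\subsection{The harmonic oscillator}
\begin{example}[Discrete time]
The numerical example of~\cite{adje} is the Euler scheme of $\ddot x+\dot x+x=0$:
\[
A=\begin{pmatrix}1&0.01\\-0.01&0.99\end{pmatrix},\qquad\xin=[-1,1]^2,\qquad f(x,v)=x^2 .
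\]
The value found there is $\nuopt\simeq1.64886$, at rank $61$. We show that \eqref{free} is exact.

The form $x^2+xv+v^2\geq\frac34x^2$ is multiplied by $0.9901$ at each step. So the orbits of $\pm(1,-1)$ satisfy $f\leq4/3<\nuopt$. At an optimal rank, $f_k$ is thus the square of a linear form whose only extrema on $\xin$ are $\pm(1,1)$. Both multipliers are positive at these vertices, which are therefore nondegenerate.

Modulo $5$, the integer matrix $100A$ permutes cyclically $(1,1)$, $(1,-2)$ and $(-2,1)$. Hence the first coordinate of $A^k(1,1)^\intercal$ has $5$-adic valuation $-2k$, and the values $f_k(1,1)$ are pairwise distinct. Propositions~\ref{onepeak} and~\ref{global} apply.
\end{example}

\begin{example}[Continuous time]
For the differential equation itself, with the same $\xin$ and $f$, there is no exact polynomial invariant. Let $\nu$ be the maximum of $f$ along the flow. It exceeds $1$, so it is reached at a positive time. Suppose that a polynomial $p$ is non-positive on $\xin$, does not increase along the flow, and satisfies $p\geq f-\nu$.

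Then $p$ vanishes on an arc of an optimal trajectory. By analyticity, it vanishes on the whole spiral. The spiral meets each line through the origin in infinitely many points, so $p=0$. This contradicts $p\geq f-\nu$.
\end{example}

\subsection{Limits of exactness}
\begin{example}[No positive term]
Example~1 of~\cite{adje} has $T(x)=x/2$, $\xin=[1/4,1/2]$ and $f=x^2-x$. Here $\nuopt=f(0)=0$. By Theorem~\ref{affineth}, no level of \eqref{free} is exact.
\end{example}

\begin{example}[Two peaks on one orbit]
Take $T(x)=-x/2$, $\xin=[1,5/4]$ and $f=(x-5/16)^2$. We have $\rea\subset[-5/8,5/4]$, and the couples $(0,5/4)$ and $(1,5/4)$ are both optimal. However, $f_0'(5/4)=15/8$ and $f_1'(5/4)=15/16$. So \eqref{free} is not exact, although $\nuopt>f(0)$. The words ``almost every'' cannot be removed from Theorem~\ref{affineth}.
\end{example}

\begin{example}[The exact level is unbounded]\label{unbounded}
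Take $T(x)=x/2$, $\xin=[1,5/4]$ and $f=-(x-a)^2$, with $a=11\cdot2^{-k-3}$. The only optimal couple is $(k,5/4)$, and $\nuopt>f(0)$. So \eqref{free} is exact. At an exact level, the limit polynomial $p$ in the proof of Proposition~\ref{adjoint} vanishes at the $k+1$ states of the optimal run. It also satisfies $p(a)\geq-\nuopt>0$. Its degree is therefore at least $k+1$.
\end{example}

\section{Conclusion And Future Works}\label{conclusion}
Under Assumptions~\ref{arch} and~\ref{rate}, a transient maximum reached by a unique nondegenerate run is certified exactly by one polynomial invariant with a sums-of-squares proof. This covers piecewise polynomial dynamics and polynomial objectives. For invertible stable affine systems started in a full-dimensional polytope, and for almost every linear part of the objective, the invariants of~\cite{agm} are exact precisely under the positivity condition required by the stopping rank of~\cite{adje}.

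Three questions are left open. First, our proofs give no upper bound on the exact level. Example~\ref{unbounded} shows that such a bound must involve more than the dimension and the degrees. Second, with several modes or with inputs, uniqueness and nondegeneracy of the optimal run remain hypotheses, and we have not proved that they are generic. Third, we removed the compactness of the cells only for affine systems. It would be useful to know for which nonlinear systems this is possible.

\end{document}
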